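# The Trade-off Between Worst-Case and Average SNR in Measurement Design for Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two criteria have been proposed for choosing $m$ orthonormal measurements with which to detect a sparse signal in $\mathbb R^N$: the signal-to-noise ratio (SNR) on the worst support, and the SNR averaged over supports. They lead to tight frames of least coherence and of least sum-coherence, respectively. We ask how much average SNR must be given up to guarantee a fixed fraction of the ideal SNR on every support. For each fixed sparsity $k\ge2$, we show that the smallest possible relative loss has order
$$\frac1m\min\Big\{\frac{\log N}{\log m},\ \sqrt{\log N}\Big\},$$
for $N$ ranging from linear to exponential in $m$. The lower bound comes from a packing inequality: if $N$ unit vectors in $\mathbb R^m$ are at least a fixed distance apart and have mean absolute inner product $K/m$, then $\log N=O(K\log m+K^2)$. For $k=2$ and $m^t\ll N\ll m^{t+1}$, we find the trade-off curve exactly to leading order. It depends on $N$ only through the integer $t$. For example, the least sum-coherence of a uniform tight frame with coherence at most $1/2$ is $(t+o(1))N$.

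## 1. Introduction

A few linear measurements can reveal whether a sparse signal is present in noise, provided that they capture enough of its energy. Zahedi, Pezeshki and Chong [1] studied how to choose such measurements, and gave two designs. After a first step, both search over uniform tight frames. The worst-case design minimizes the *coherence*, the largest absolute cosine between two frame vectors. The average-case design minimizes the *sum-coherence*, the sum of the absolute inner products.

These objectives conflict. Equiangular tight frames have the least coherence, but Cahill and Casazza [2] showed that they have the *largest* sum-coherence. When $m$ divides $N$, the least sum-coherence belongs to a repeated orthonormal basis (see Ehler and Okoudjou [3]). That frame has equal columns, so it annihilates some 2-sparse signals.

Earlier work does not describe what lies between these extremes. The lower bound on the mean absolute inner product in [2], [3] is $1/m$, whatever the value of $N$. Bukh and Cox [4] and Glazyrin [5] bound this mean from above. Boyvalenkov et al. [6] give upper bounds for energies of codes with prescribed separation. The closest result we know is due to Nelson and Nguyễn [7]. They show that a redundant matrix with small coherence $\mu$ must have a column with $\Omega(\mu^{-1}\log N/\log(m/\log N))$ nonzero entries. Their bound concerns a fixed coordinate system. It does not control the sum-coherence, which is invariant under rotations and can be small through cancellation.

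Can one measurement matrix be good for both criteria? What is the exact cost of a worst-case guarantee, and which matrices attain it? To our knowledge these questions have not been considered. The next section makes them precise and summarizes the answers.

## 2. Problem Statement and Main Contributions

We use the model of [1]. In the coordinates of the sparsity basis, the observation is $\mathbf C\mathbf n$ under the null hypothesis and $\mathbf C(\boldsymbol\theta+\mathbf n)$ under the alternative. Here $\mathbf n$ is white Gaussian noise and $\boldsymbol\theta$ is a unit vector with at most $k$ nonzero entries. The real $m\times N$ matrix $\mathbf C$ satisfies $\mathbf C\mathbf C^{\top}=\mathbf I$. Its columns $\mathbf c_i$ thus form a *tight frame*, called *uniform* if they have equal norms.

The SNR is proportional to $\|\mathbf C\boldsymbol\theta\|^2$. For a set $T$ of $k$ indices, put $\lambda_T=(N/m)\lambda_{\min}(\mathbf C_T^{\top}\mathbf C_T)$. The two criteria of [1], as fractions of their ideal value $m/N$, are
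$$W_k(\mathbf C)=\min_T\lambda_T,\qquad A_k(\mathbf C)=\mathbb E_T\lambda_T,$$
where $T$ is uniformly distributed. We maximize $A_k$ subject to $W_k\ge\eta$, for a fixed $\eta\in(0,1)$.

*General signal dimension.* We show (Section 4) that the optimal loss $1-A_k$ has order $L/m$, where
$$L=\min\Big\{\frac{\log N}{\log m},\ \sqrt{\log N}\Big\}.$$
For comparison, an equiangular tight frame with $N\ge2m$ loses order $m^{-1/2}$ at $k=2$. Sparse frames attain the optimal order when $\log N\le\log^2m$. Frames built from dense blocks attain it when $\log N\ge\log^2m$.

*Polynomial signal dimension.* We show (Section 6) that for $k=2$ and $m^t\ll N\ll m^{t+1}$, the optimal loss is $(\kappa_t(1-\eta)+o(1))/m$. Here $\kappa_t(\mu)$ is the least squared $\ell_1$ norm of a unit vector whose $t$ largest entries carry energy at most $\mu$.

In both cases the lower bound on the loss holds for all tight frames, and the matching constructions are uniform. The restriction to uniform frames, imposed in [1] for tractability, therefore costs nothing at this level of precision.

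Logarithms are natural. The letter $B$ denotes a positive constant whose value may change between occurrences. It is absolute unless stated otherwise.

## 3. The Joint Problem Statement

Let $A_k^*(\eta)$ be the optimal value of
$$(\mathrm J_k)\qquad \max_{\mathbf C}\ A_k(\mathbf C)\quad\text{s.t.}\quad \mathbf C\mathbf C^{\top}=\mathbf I,\quad W_k(\mathbf C)\ge\eta .$$

We first relate this problem to inner products. Put $x_i=\sqrt{N/m}\,\mathbf c_i$, and draw $x,x'$ independently and uniformly from this list. Then $\mathbb E\,xx^{\top}=\mathbf I/m$, and the frame is uniform exactly when all $x_i$ are unit vectors. Define
$$K=m\,\mathbb E|\langle x,x'\rangle|.\tag{1}$$
The sum-coherence $\sum_{i<j}|\langle\mathbf c_i,\mathbf c_j\rangle|$ equals $(NK-m)/2$. Since $\mathbb E\langle x,x'\rangle^2=1/m$, the Cauchy–Schwarz inequality gives
$$K^2\le m\Pr(\langle x,x'\rangle\ne0).\tag{2}$$
The mean of $|\langle x_i,x_j\rangle|$ over distinct pairs is $(NK-m)/(m(N-1))$. It lies between $K/m-1/N$ and $K/m$.

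For distinct $i,j\in T$, the test vectors $(e_i\pm e_j)/\sqrt2$ give
$$\lambda_T\le\tfrac12\min_\pm\|x_i\pm x_j\|^2=\tfrac12\big(\|x_i\|^2+\|x_j\|^2\big)-|\langle x_i,x_j\rangle|.\tag{3}$$
Averaging, we obtain for every tight frame and every $k\ge2$
$$A_k\le1-K/m+1/N.\tag{4}$$
Conversely, for a uniform tight frame with coherence at most $\mu$, Gershgorin's theorem gives
$$W_k\ge1-(k-1)\mu,\qquad A_k\ge1-\binom k2\frac Km.\tag{5}$$

This leads to a constrained form of the minimum sum-coherence problem of [1]:
$$K^*(\mu)=\min\{K:\ \mathbf C\text{ is an }m\times N\text{ uniform tight frame with coherence at most }\mu\}.$$

## 4. Solution to the Joint Problem

### 4.1. A Packing Inequality

By (3), a worst-case guarantee forces the vectors $x_i$ apart. Our main tool limits the number of separated vectors in terms of $K$. It requires neither tightness nor equal norms.

**Theorem 1.** *Let $m,N\ge2$. Suppose that $x_1,\dots,x_N\in\mathbb R^m$ satisfy $\frac1N\sum_i\|x_i\|^2\le1$ and $\|x_i-x_j\|\ge\delta>0$ for $i\ne j$. With $K$ as in (1),*
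$$\log N\le B\big(\delta^{-4}K\log m+\delta^{-6}K^2\big).$$

The proof uses three lemmas. The first replaces the list by a random unit vector whose conditional mean is small on every event that is not too rare. It uses the objective of entropy-constrained quantization [8], and is in the spirit of Eldan's measure decompositions [9].

**Lemma 1.** *Under the hypotheses of Theorem 1, there is a random unit vector $v\in\mathbb R^m$, with finite range $V$, such that*
$$\Lambda:=\max_{u\in V}\ m\,\mathbb E|\langle v,u\rangle|\quad\text{satisfies}\quad1\le\Lambda\le2^{10}K/\delta^2.$$
*Moreover, with $\tau=\delta^2(\log N)/32$, every $E\subset V$ of positive probability satisfies*
$$\big\|\mathbb E[v\mid v\in E]\big\|^2\le\frac1\tau\log\frac e{\Pr(v\in E)}.\tag{6}$$

*Proof.* See Appendix A.

In the rest of this subsection, $z$ and $z'$ are independent copies of $v$. For $y=(y_1,\dots,y_n)\in V^n$, define
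$$\Omega(y)=\{u\in V:\ |\langle y_i,u\rangle|\ge1/n\text{ for some }i\}.$$
For each fixed $y$, Markov's inequality gives
$$\Pr(z\in\Omega(y))\le n^2\Lambda/m.\tag{7}$$

The second lemma samples vectors correlated with $v$, as in Maurey's empirical method [10]. That method uses order $\Lambda^2$ samples to approximate $v$. Here order $\Lambda$ samples suffice, because we only need to locate the vectors on which $v$ has large coefficients.

**Lemma 2.** *For each $n\ge1$, one can choose a random $y\in V^n$, depending on $v$, such that the law of $(v,y)$ has density at most $(m+1)^n$ with respect to $n+1$ independent copies of $v$, and*
$$\mathbb E\big[\langle v,z\rangle^2\,\mathbf 1\{z\notin\Omega(y)\}\big]\le\frac{2\Lambda}{nm}$$
*for $z$ independent of $(v,y)$.*

*Proof.* See Appendix B.

The third lemma replaces Gaussian coefficients by bounded ones, with weakly correlated errors. It plays the role of a Kashin representation [11], and avoids the logarithm that a maximum of Gaussian variables would introduce.

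**Lemma 3.** *Let $g$ be a standard Gaussian vector in $\mathbb R^m$. There are functions $f_w$, indexed by the vectors $w$ with $\|w\|\le1$, such that*
$$|\langle g,w\rangle-f_w(g)|\le B,\qquad|\mathbb E f_w(g)f_{w'}(g)|\le B\langle w,w'\rangle^4.$$

*Proof.* See Appendix C.

**Proof of Theorem 1.** Take $v,\Lambda,\tau$ from Lemma 1. It suffices to show that
$$\tau\le B(\Lambda\log m+\Lambda^2).\tag{8}$$
We may assume $\tau\ge2\Lambda\log m$. Applying (6) to the events $\{\pm\langle v,w\rangle\ge\Lambda^{-1/2}\}$ then gives
$$\Pr\big(|\langle v,w\rangle|\ge\Lambda^{-1/2}\big)\le2e^{1-\tau/\Lambda}\le2e/m^2\qquad(\|w\|\le1).\tag{9}$$
We will find a small ball that contains $v$ with probability at least $\exp(-B(\Lambda\log m+\Lambda^2))$.

*Step 1: a linear map that nearly fixes many values of $v$.* Put $\varepsilon=1/400$ and $\boldsymbol\Sigma=\mathbb E\,vv^{\top}$. Let $\boldsymbol\Pi$ be the spectral projection of $\boldsymbol\Sigma$ for the eigenvalues that are at least $\varepsilon/m$. Then $\mathbb E\|v-\boldsymbol\Pi v\|^2\le\varepsilon$. For $\Omega\subset V$, define
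$$\mathbf M_\Omega=\boldsymbol\Sigma^+\boldsymbol\Pi\ \mathbb E[\mathbf 1_\Omega(z)\,zz^{\top}],$$
where $\boldsymbol\Sigma^+$ is the pseudoinverse.

For any real function $F$ on $V$ and any unit vector $w$,
$$\big(\mathbb E\,F(z)\langle z,\boldsymbol\Sigma^+\boldsymbol\Pi w\rangle\big)^2\le\mathbb EF(z)^2\cdot w^{\top}\boldsymbol\Sigma^+\boldsymbol\Pi w\le\frac m\varepsilon\,\mathbb EF(z)^2.$$
Taking $F(z)=\langle u,z\rangle\mathbf 1\{z\notin\Omega\}$ and maximizing over $w$ shows that
$$\|\boldsymbol\Pi u-\mathbf M_\Omega u\|^2\le\frac m\varepsilon\,\mathbb E\big[\langle u,z\rangle^2\mathbf 1\{z\notin\Omega\}\big].$$

Apply Lemma 2 with $n=\lceil2\Lambda/\varepsilon^2\rceil$. The two errors $v-\boldsymbol\Pi v$ and $\boldsymbol\Pi v-\mathbf M_{\Omega(y)}v$ are orthogonal, so
$$\mathbb E\|v-\mathbf M_{\Omega(y)}v\|^2\le\varepsilon+\frac{2\Lambda}{\varepsilon n}\le\frac1{200}.$$
Thus $\|v-\mathbf M_{\Omega(y)}v\|\le1/10$ with probability at least $1/2$. Under the product law, the same event has probability at least $\frac12(m+1)^{-n}$. We can therefore fix one $y$ such that, with $\Omega=\Omega(y)$ and $\mathbf M=\mathbf M_\Omega$,
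$$\Pr\big(\|v-\mathbf Mv\|\le1/10\big)\ge\tfrac12(m+1)^{-n}.\tag{10}$$

*Step 2: the set $\mathbf MV$ has Gaussian width $O(\Lambda)$.* The matrix $\mathbf R=(\varepsilon/m)\boldsymbol\Sigma^+\boldsymbol\Pi$ is a symmetric contraction. Put $h(g)=\mathbb E_z[\mathbf 1_\Omega(z)f_{\mathbf Rz}(g)\,z]$. For every $u\in V$, Lemma 3 gives
$$\frac\varepsilon m\langle g,\mathbf Mu\rangle=\mathbb E_z\big[\mathbf 1_\Omega(z)\langle g,\mathbf Rz\rangle\langle z,u\rangle\big]\le\frac{B\Lambda}m+\|h(g)\|.$$
The same lemma gives
$$\mathbb E_g\|h(g)\|^2\le B\,\mathbb E\big[\mathbf 1_\Omega(z)\,\langle\mathbf R^2z,z'\rangle^4\,|\langle z,z'\rangle|\big].$$
For fixed $z$, split the expectation over $z'$ according to whether $|\langle\mathbf R^2z,z'\rangle|<\Lambda^{-1/2}$. By (9) and then (7),
$$\mathbb E_g\|h(g)\|^2\le B\Pr(z\in\Omega)\Big(\frac1{\Lambda^2}\cdot\frac\Lambda m+\frac{2e}{m^2}\Big)\le B\,\frac{n^2+2e}{m^2}.$$
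Since $n\le B\Lambda$, we conclude that $\mathbb E_g\max_{u\in V}\langle g,\mathbf Mu\rangle\le B\Lambda$.

*Step 3: covering.* Sudakov's inequality [12, Theorem 3.18] states that a finite $\rho$-separated set $S\subset\mathbb R^m$ satisfies $\rho\sqrt{\log|S|}\le B\,\mathbb E\max_{u\in S}\langle g,u\rangle$. Hence $\mathbf MV$ is covered by at most $e^{B\Lambda^2}$ balls of radius $1/10$.

By (10), some ball of radius $1/5$ contains $v$ with probability at least $\frac12(m+1)^{-n}e^{-B\Lambda^2}$. Its center has norm at least $4/5$, so the conditional mean of $v$ on this ball has norm at least $3/5$. Now (6) gives
$$\tfrac9{25}\,\tau\le\log(2e)+n\log(m+1)+B\Lambda^2,$$
which proves (8). $\square$

### 4.2. Sparsity Level $k=2$

Each term in Theorem 1 is matched by a construction. Neither construction needs a divisibility condition on $m$ and $N$.

**Lemma 4.** *Let $0<\mu<1$ and $b=\lceil4/\mu\rceil+5$. Suppose that $m$ and $N/m$ are at least a suitable constant $B_0(\mu)$. Let $d\le m$ be a positive integer.*

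1. *If $d\ge5\mu^{-2}\log N$, there is a uniform tight frame with coherence at most $\mu$ and $\Pr(\langle x,x'\rangle\ne0)\le2b^2d/m$.*
2. *If $10b\log N/(\mu\log m)\le d\le m^{1/4}/(2b)$, there is a uniform tight frame with coherence at most $\mu$ whose matrix $[x_1\cdots x_N]$ has at most $2bd$ nonzero entries per column and at most $2bdN/m$ per row. All its entries have magnitude at most $\sqrt{2b/d}$.*

*Proof.* See Appendix D.

**Theorem 2.** *For each $\mu\in(0,1)$ there is a constant $B=B(\mu)$ such that, whenever $Bm\le N\le e^{m/B}$,*
$$L/B\le K^*(\mu)\le BL.$$

**Proof.** Unit vectors with coherence at most $\mu$ are $\sqrt{2(1-\mu)}$-separated, so Theorem 1 gives the lower bound.

For the upper bound, note that the hypothesis forces $m$ to be large. If $\log N\ge\log^2m$, use Lemma 4(1) with $d=\lceil5\mu^{-2}L^2\rceil$. Otherwise $L\le\log m$, and we use Lemma 4(2) with $d=\lceil10bL/\mu\rceil$. In that case two random columns have intersecting supports with probability at most $(2bd)^2/m$. In both cases $\Pr(\langle x,x'\rangle\ne0)=O_\mu(L^2/m)$, and (2) completes the proof. $\square$

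*Remark 1:* The same constructions and (2) determine the sparsest Gram matrix. In the range of Theorem 2, the least number of nonzero entries of $\mathbf C^{\top}\mathbf C$, over uniform tight frames with coherence at most $\mu$, has order $L^2N^2/m$.

### 4.3. Any Fixed Sparsity Level

**Theorem 3.** *For each $k\ge2$ and $\eta\in(0,1)$ there is a constant $B=B(k,\eta)$ such that, whenever $Bm\le N\le e^{m/B}$, problem $(\mathrm J_k)$ is feasible and*
$$\frac L{Bm}\le1-A_k^*(\eta)\le\frac{BL}m.$$

**Proof.** If $W_k\ge\eta$, then (3) shows that the $x_i$ are $\sqrt{2\eta}$-separated. Theorem 1 gives $K\ge cL$ for some $c=c(\eta)>0$. Since $L\ge1$, inequality (4) gives $1-A_k\ge cL/(2m)$ once $N\ge2m/c$. For the upper bound, apply Theorem 2 with $\mu=(1-\eta)/(k-1)$ and use (5). $\square$

## 5. The Polynomial-dimension Problem Statement

When $N$ is polynomial in $m$, Theorem 3 shows that $m(1-A_2^*)$ stays bounded. We now ask for its limit. Fix an integer $t\ge1$, and let
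$$m\to\infty,\qquad N/m^t\to\infty,\qquad N/m^{t+1}\to0.\tag{11}$$

The answer is the value of an optimization problem over a single sequence. For $0<\mu<1$, define
$$\kappa_t(\mu)=\min\Big\{\Big(\sum_ia_i\Big)^2:\ a_1\ge a_2\ge\dots\ge0,\ \ \sum_ia_i^2=1,\ \ \sum_{i\le t}a_i^2\le\mu\Big\}.\tag{12}$$

**Lemma 5.** *The minimum in (12) is attained by a finitely supported sequence. It is right-continuous in $\mu$ and strictly increasing in $t$. Moreover,*
$$\begin{aligned}
&t/\mu\le\kappa_t(\mu)\le\lceil t/\mu\rceil&&\text{if }\mu\le1/2,\\
&4(1-\mu)t\le\kappa_t(\mu)\le\big(1+2\sqrt{(1-\mu)t}\big)^2&&\text{if }\mu\ge1/2.
\end{aligned}$$
*For $t=1$ we have $\kappa_1(\mu)=\big(j\sqrt\mu+\sqrt{1-j\mu}\big)^2$, where $j=\lfloor1/\mu\rfloor$.*

*Proof.* See Appendix E.

## 6. Solution to the Polynomial-dimension Problem

**Theorem 4.** *Fix $t\ge1$ and $\mu\in(0,1)$. In the regime (11),*
$$K^*(\mu)\to\kappa_t(\mu)\qquad\text{and}\qquad m\big(1-A_2^*(1-\mu)\big)\to\kappa_t(\mu).$$

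By (5), $m(1-A_2^*(1-\mu))\le K^*(\mu)$. It therefore suffices to bound the larger quantity from above and the smaller one from below. The next two subsections do this.

### 6.1. Construction of Asymptotically Optimal Frames

We build a tight frame in which the entry magnitudes of almost every column form a minimizer of (12). As with Steiner frames [13], we assemble it from copies of a small matrix with orthogonal rows.

**Lemma 6.** *Let $a_1\ge\dots\ge a_s>0$, with $s\ge2$. There is a matrix $\mathbf G$ with pairwise orthogonal rows in which the nonzero entries of each column have magnitudes $a_1,\dots,a_s$, and distinct columns have absolute inner product at most $a_1^2$.*

*Proof.* See Appendix F.

Apply the lemma to a minimizer $a$ of (12). The matrix $\mathbf G$ has a fixed size $p\times h$, unit columns, and coherence at most $a_1^2\le\mu$. Write
$$N=qhm+N_0,\qquad B_0m\le N_0<(B_0+h)m,$$
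with $B_0$ from Lemma 4. Then $q=o(m^t)$.

We choose $p$-element sets $D_1,\dots,D_q\subset\mathbb Z_m$ so that any two of their $qm$ translates share at most $t$ points. Such a family is an optical orthogonal code [14], and it can be found greedily. Draw the $p$ elements of the next set independently and uniformly. With probability $1-O(1/m)$, their ordered differences are nonzero and distinct, so two translates of this set share at most one point. The probability that it shares $t+1$ points with a translate of an earlier set is at most
$$qm\binom p{t+1}(p/m)^{t+1}=o(1).$$
The earlier family is translation invariant, so a valid choice exists at every step.

For each $\ell$, place the rows of $\mathbf G$ at the coordinates $D_\ell$, and take all $m$ cyclic shifts of the resulting columns. Since $\mathbf G\mathbf G^{\top}$ is diagonal with trace $h$, these $qhm$ unit vectors have frame operator $qh\mathbf I$. Columns from different copies share at most $t$ coordinates. By Cauchy–Schwarz, their absolute inner product is at most $\sum_{i\le t}a_i^2\le\mu$.

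Append $N_0$ vectors from Lemma 4(2), using a fixed integer $d\ge\max\{20b/\mu,\ 2b\|a\|_1^2/\mu^2\}$. Their absolute inner products with the earlier columns are at most $\|a\|_1\sqrt{2b/d}\le\mu$. The union is a uniform tight frame with $N$ vectors and coherence at most $\mu$.

Each row of $[x_1\cdots x_N]$ has $\ell_1$ norm $qh\|a\|_1+O(1)=(N/m)(\|a\|_1+o(1))$. Therefore
$$K\le\frac m{N^2}\sum_{j=1}^m\Big(\sum_{i=1}^N|x_i(j)|\Big)^2=\kappa_t(\mu)+o(1).\tag{13}$$

### 6.2. The Matching Lower Bound

Let $\mathbf C$ solve $(\mathrm J_2)$ with $\eta=1-\mu$. By (13), $1-A_2=O(1/m)$. By (4), $K$ is bounded, and it suffices to prove that $\liminf K\ge\kappa_t(\mu)$.

No sparsity of $\mathbf C$ is assumed. We first find coordinates in which most frame vectors are nearly sparse. We then group these coordinates so that the norms of the groups form a nearly feasible sequence for (12).

*Step 1: reduction to unit vectors.* We have $\lambda_{\{i,j\}}\le\min(\|x_i\|^2,\|x_j\|^2)$. Hence
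$$\mathbb E\big|\|x\|^2-1\big|\le\mathbb E\big|\|x\|^2-\|x'\|^2\big|\le2(1-A_2)=O(1/m).$$
Delete the $o(N)$ vectors with $|\|x_i\|^2-1|>m^{-1/2}$, and normalize the rest. This multiplies $K$ by at most $1+o(1)$. The new list has coherence at most $\mu+o(1)$ by (3), and
$$\boldsymbol\Sigma:=\mathbb E\,xx^{\top}\preceq(1+o(1))\mathbf I/m.$$
In particular, $\|m\boldsymbol\Sigma-\mathbf I\|_F^2=m^2\operatorname{tr}\boldsymbol\Sigma^2-m=o(m)$.

From now on, $x$, $N$ and $K$ refer to the new list. Fix a small $\varepsilon>0$. The parameters $M,s,\beta$ below do not depend on $m$, which is taken large.

*Step 2: sparse coordinates.* Let $M$ be a positive integer and $n=Mm$. Let the rows of the $n\times m$ matrix $\mathbf U_0$ be independent copies of $x^{\top}/\sqrt M$. Then
$$\mathbb E\|\mathbf U_0^{\top}\mathbf U_0-\mathbf I\|_F^2\le\frac mM+o(m),\qquad\mathbb E\,\mathbb E_x\|\mathbf U_0x\|_1=\sqrt MK.$$
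Fix an outcome for which these two quantities are at most $4m/M$ and $2\sqrt MK$.

Replace the $m$ singular values of $\mathbf U_0$ by ones to obtain an isometry $\mathbf U:\mathbb R^m\to\mathbb R^n$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|\mathbf U-\mathbf U_0\|_F^2\le4m/M$. Thus $\mathbb E\|(\mathbf U-\mathbf U_0)x\|^2\le8/M$.

For a positive integer $s$, put $S_x=\{j:|(\mathbf Ux)_j|\ge s^{-1/2}\}$. Then
$$|S_x|\le s,\qquad\Pr(j\in S_x)\le s\,\mathbb E(\mathbf Ux)_j^2\le2s/m.\tag{14}$$
Apply the scalar inequality $\min\{(u+w)^2,1/s\}\le2|u|/\sqrt s+2w^2$ to each coordinate of $\mathbf U_0x+(\mathbf U-\mathbf U_0)x$. This gives
$$\mathbb E\|(\mathbf Ux)_{S_x^c}\|^2\le4K\sqrt{M/s}+16/M\le\varepsilon^2,\tag{15}$$
provided that we choose first $M$ and then $s$ large enough.

*Step 3: grouping the coordinates.* Let $p_{jl}=\Pr(j,l\in S_x)$ and $\beta=\varepsilon/s^3$. Define a graph on $\{1,\dots,n\}$ by joining distinct $j,l$ when $p_{jl}\ge\beta/m$. By (14), its degrees are at most $\Delta=2s^2/\beta$.

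Split $S_x$ into the connected components $D$ of its induced subgraph. Let $a(x)$ list the norms $\|(\mathbf Ux)_D\|$ in decreasing order. Regarding each restriction as a vector in $\mathbb R^n$, put
$$\hat x=\sum_D\frac{(\mathbf Ux)_D}{\|(\mathbf Ux)_D\|}.$$
Then $\|\hat x\|^2\le s$ and $\langle\hat x,\mathbf Ux\rangle=\|a(x)\|_1$.

The probability that $S_x\cap S_{x'}$ contains two distinct nonadjacent vertices is at most
$$\sum_{j\ne l\text{ nonadjacent}}p_{jl}^2\le\frac\beta m\sum_{j,l}p_{jl}\le\frac{\beta s^2}m.$$
Outside this event, the intersection is a clique. It then meets at most one component of $S_x$ and at most one of $S_{x'}$, so $|\langle\hat x,\hat x'\rangle|\le1$. On the event itself, we still have $|\langle\hat x,\hat x'\rangle|\le s$. Consequently,
$$\|\mathbb E\,\hat xx^{\top}\|_F^2=\mathbb E\big[\langle x,x'\rangle\langle\hat x,\hat x'\rangle\big]\le\frac{K+\varepsilon}m.$$
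The Frobenius inner product of $\mathbb E\,\hat xx^{\top}$ with $\mathbf U$ is $\mathbb E\|a(x)\|_1$, and $\|\mathbf U\|_F^2=m$. Hence
$$\big(\mathbb E\|a(x)\|_1\big)^2\le K+\varepsilon.\tag{16}$$

*Step 4: the $t$ heaviest components.* We adapt the pigeonhole argument of [7], using components in place of single coordinates. Let $H_x$ be the union of the $t$ components of largest norm, or of all components if there are fewer than $t$.

A connected set with at most $s$ vertices is the range of a walk of $2s$ steps that may pause. There are thus at most $n(\Delta+1)^{2s}=O(m)$ such sets, and $O(m^t)$ possibilities for $H_x$.

For each possible $H$, fix an $\varepsilon$-net of the unit ball of $\mathbb R^H$ with at most $(3/\varepsilon)^s$ points. Classify each frame vector by $H_x$ and by a nearest net point to $(\mathbf Ux)_{H_x}$. There are $O(m^t)=o(N)$ classes. So all but $o(N)$ vectors lie in classes with at least $1/\varepsilon$ members.

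By the coherence bound, the mean $\bar x$ of such a class satisfies $\|\bar x\|^2\le\mu+2\varepsilon$. Each member $x$ therefore satisfies
$$\|(\mathbf Ux)_{H_x}\|\le\|(\mathbf U\bar x)_{H_x}\|+2\varepsilon\le\sqrt{\mu+2\varepsilon}+2\varepsilon.$$
By (15), we also have $\|a(x)\|_2^2\ge1-\varepsilon$ with probability at least $1-\varepsilon$. When both statements hold, $a(x)/\|a(x)\|_2$ is feasible in (12) with parameter
$$\mu_\varepsilon=\big(\sqrt{\mu+2\varepsilon}+2\varepsilon\big)^2/(1-\varepsilon).$$
Now (16) gives
$$\liminf K\ge(1-\varepsilon)^3\kappa_t(\mu_\varepsilon)-\varepsilon.$$
Let $\varepsilon\to0$ and use the right-continuity in Lemma 5. This proves Theorem 4. $\square$

*Remark 2:* Lemma 5 gives $\kappa_t(1/2)=2t$. In the regime (11), guaranteeing half of the ideal SNR for every 2-sparse signal therefore gives an optimal average SNR of $1-(2t+o(1))/m$ times the ideal. The least sum-coherence at coherence $1/2$ is $(t+o(1))N$.

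*Remark 3:* For $N=\lfloor m^\alpha\rfloor$ with $\alpha>1$ not an integer, the limit is $\kappa_{\lfloor\alpha\rfloor}(\mu)$. As a function of $\alpha$, it is constant between consecutive integers and jumps at each integer.

## 7. Conclusions

A fixed worst-case SNR guarantee is compatible with a relative average loss of order $L/m$, and with nothing smaller. The obstruction is a packing inequality that holds for arbitrary separated vectors. For 2-sparse signals of polynomial dimension, the whole trade-off curve is given to leading order by the sequence problem (12).

We have not determined the leading constant when $N$ is comparable to an integer power of $m$, or when $N$ grows faster than every power. The dependence of the constants in Theorem 3 on $k$ and $\eta$ has not been optimized.

## Appendix

### A. Proof of Lemma 1

A bar denotes the mean over an index set. Put $\gamma=2/\log N$. Choose a partition of $\{1,\dots,N\}$ into cells $P$ that minimizes
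$$\sum_P\sum_{i\in P}\Big(\|x_i-\bar x_P\|^2+\gamma\log\frac N{|P|}\Big).$$
Set $r_i=x_i-\bar x_P$ for $i\in P$.

The one-cell partition has value at most $N$, and each singleton contributes $2$. So there are at most $N/2$ singletons. By separation, each cell contains at most one index with $\|r_i\|<\delta/2$. Hence at least $N/4$ indices have $\|r_i\|\ge\delta/2$.

Let $Q$ be a nonempty proper subset of a cell $P$, and put $p=|Q|/|P|$. Splitting off $Q$ lowers the sum of squares by at least $|Q|\,\|\bar r_Q\|^2$. It raises the logarithmic term by
$$\gamma|P|\Big(p\log\frac1p+(1-p)\log\frac1{1-p}\Big)\le\gamma|Q|\log\frac ep.$$
Minimality gives $\|\bar r_Q\|^2\le\gamma\log(e|P|/|Q|)$. This also holds for $Q=P$. For any nonempty index set $E$, convexity of the squared norm and concavity of the logarithm now give
$$\|\bar r_E\|^2\le\sum_{P:\,P\cap E\ne\emptyset}\frac{|P\cap E|}{|E|}\,\gamma\log\frac{e|P|}{|P\cap E|}\le\gamma\log\frac{eN}{|E|}.\tag{17}$$

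For every $w$, we have $\sum_i|\langle r_i,w\rangle|\le2\sum_i|\langle x_i,w\rangle|$. Using this twice shows that the numbers $K_i=(m/N)\sum_j|\langle r_i,r_j\rangle|$ have mean at most $4K$. Thus
$$J=\{i:\ \|r_i\|\ge\delta/2,\ K_i\le32K\}$$
has at least $N/8$ elements.

Let $v=v_i:=r_i/\|r_i\|$, with $i$ uniform in $J$. Then $\Lambda\le8\cdot(4/\delta^2)\cdot32K$. Also $\Lambda\ge m\operatorname{tr}\big((\mathbb E\,vv^{\top})^2\big)\ge1$.

For a nonempty $E\subset J$, put $E_u=\{i\in E:\|r_i\|^{-1}\ge u\}$. Then
$$\sum_{i\in E}v_i=\int_0^{2/\delta}\sum_{i\in E_u}r_i\,du.$$
The function $j\mapsto j^2\log(eN/j)$ increases on $(0,N]$. So (17) implies
$$\|\bar v_E\|^2\le\frac{4\gamma}{\delta^2}\log\frac{eN}{|E|}\le\frac{16\gamma}{\delta^2}\log\frac{e|J|}{|E|}.$$
This gives (6). $\square$

### B. Proof of Lemma 2

Given $v$, draw $y_1,\dots,y_n$ independently, each with density
$$u\mapsto\frac m\Lambda|\langle v,u\rangle|+\Big(1-\frac m\Lambda\,\mathbb E_z|\langle v,z\rangle|\Big)$$
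relative to the law of $z$. Both terms are nonnegative and their sum is at most $m+1$. This proves the density bound.

Fix a value of $z$, and let $D=\{u\in V:|\langle u,z\rangle|\ge1/n\}$. The values $v\notin D$ contribute at most $\frac1n\mathbb E|\langle v,z\rangle|\le\Lambda/(nm)$ to the required expectation.

For the other values, put $\pi(v)=\mathbb E_{v'}[|\langle v,v'\rangle|\mathbf 1_D(v')]$, where $v'$ is an independent copy of $v$. The event $z\notin\Omega(y)$ means that no $y_i$ lies in $D$. Given $v$, it has probability at most $e^{-\omega\pi(v)}$, where $\omega=nm/\Lambda$.

For $\rho\ge0$, let $D_\rho=\{u\in D:\pi(u)\le\rho\}$ and $\sigma(\rho)=\mathbb E[\langle v,z\rangle^2\mathbf 1_{D_\rho}(v)]$. The vector $w=\mathbb E[\langle v,z\rangle\mathbf 1_{D_\rho}(v)\,v]$ satisfies $\langle w,z\rangle=\sigma(\rho)$. Therefore
$$\sigma(\rho)^2\le\|w\|^2\le\mathbb E\Big[\mathbf 1_{D_\rho}(v)\mathbf 1_{D_\rho}(v')\,|\langle v,v'\rangle|\,\frac{\langle v,z\rangle^2+\langle v',z\rangle^2}2\Big]\le\rho\,\sigma(\rho).$$
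So $\sigma(\rho)\le\rho$. The contribution of the values $v\in D$ is then at most
$$\mathbb E\big[\langle v,z\rangle^2\mathbf 1_D(v)e^{-\omega\pi(v)}\big]=\int_0^\infty\omega e^{-\omega\rho}\sigma(\rho)\,d\rho\le\frac1\omega=\frac\Lambda{nm}.$$
Add the two contributions and average over $z$. $\square$

### C. Proof of Lemma 3

Choose a function $\psi$, equal to a polynomial of degree at most three on $[-1,1]$ and zero elsewhere, such that $\phi(u)=u-\psi(u)$ is orthogonal to $1,u,u^2,u^3$ under the standard Gaussian measure. This is possible because the Gram matrix of these monomials, restricted to $[-1,1]$, is nonsingular.

With $\xi$ an independent standard Gaussian variable, define
$$f_w(g)=\mathbb E_\xi\,\phi\big(\langle g,w\rangle+\sqrt{1-\|w\|^2}\,\xi\big).$$
Then $|\langle g,w\rangle-f_w(g)|\le\|\psi\|_\infty$.

Using independent copies of $\xi$, we have $\mathbb Ef_wf_{w'}=\mathbb E\phi(Z)\phi(Z')$, where $Z,Z'$ are jointly Gaussian standard variables with correlation $\langle w,w'\rangle$. By Mehler's formula this equals $\sum_j\phi_j^2\langle w,w'\rangle^j$, where $\phi_j$ are the coefficients of $\phi$ in the orthonormal Hermite basis. The coefficients with $j\le3$ vanish, which proves the second bound. $\square$

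### D. Proof of Lemma 4

In this proof, frames are scaled to have unit columns.

*Banded frames.* Let $r$ be an integer with $\mu m/4\le r\le\mu m$. Put $n=m+r$ and $\lambda=n/r\ge2$. The spectral tetris construction [15] gives an $r\times n$ matrix $\mathbf S$ with unit columns and $\mathbf S\mathbf S^{\top}=\lambda\mathbf I$, as follows.

Fill the rows in order. Append columns $e_i$ while the squared norm of row $i$ falls short of $\lambda$ by at least one. If a deficit $\rho\in(0,1)$ remains, append the two columns $\sqrt{\rho/2}\,e_i\pm\sqrt{1-\rho/2}\,e_{i+1}$. These add $2-\rho\le\lambda$ to the next row and keep the rows orthogonal. The last row has an integer deficit, so the process ends with exactly $n$ columns. Each row is supported on at most $\lambda+4\le b$ consecutive columns.

Consider the Gram matrix of the Naimark complement,
$$\boldsymbol\Gamma=(n\mathbf I-r\mathbf S^{\top}\mathbf S)/m.$$
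It has unit diagonal, rank $m$, and all nonzero eigenvalues equal to $n/m$. Its off-diagonal entries have magnitude at most $r/m\le\mu$, and vanish when $|i-j|\ge b$.

Cholesky elimination preserves this band. A zero pivot has a zero row and is skipped. Thus $\boldsymbol\Gamma=\mathbf F^{\top}\mathbf F$, where the $m$ rows of $\mathbf F$ are supported on intervals of at most $b$ columns with distinct left endpoints. The eigenvalues of $\boldsymbol\Gamma$ show that $\mathbf F\mathbf F^{\top}=(n/m)\mathbf I$. So $\mathbf F$ is a uniform tight frame with coherence at most $\mu$ and at most $b$ nonzero entries in each row and column.

Now put $q=\lfloor N/((1+\mu/2)m)\rfloor$, and split $N$ into $q$ integers that differ by at most one. If $m$ and $N/m$ are large, each has the form $m+r$ above. We obtain frames $\mathbf F_1,\dots,\mathbf F_q$ with $N$ columns in total, and $q\le N/m$.

For any orthogonal matrices $\mathbf O_\ell$, the union of the frames $\mathbf O_\ell\mathbf F_\ell$ is uniform and tight. For the coherence, only columns with different $\ell$ need to be checked. Partition the $m$ coordinates into blocks with sizes in $[d,2d)$.

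*Part (1).* Let each $\mathbf O_\ell$ be block diagonal, with all blocks independent and Haar distributed. For columns $u,u'$ of different frames, the inner product after rotation is $\sum_P\|u_P\|\|u'_P\|\xi_P$, summed over the blocks $P$. The $\xi_P$ are independent, and each is distributed as a coordinate of a uniform unit vector in $\mathbb R^{|P|}$.

These variables are symmetric, and their even moments are at most those of a Gaussian variable of variance $1/d$. Since $\sum_P\|u_P\|^2\|u'_P\|^2\le1$, the inner product exceeds $\mu$ in magnitude with probability at most $2e^{-d\mu^2/2}\le2N^{-5/2}$. A union bound gives a choice with coherence at most $\mu$.

Each column meets at most $b$ blocks, and each block is met by at most $2dbq$ columns. This gives the stated bound on nonorthogonal pairs.

*Part (2).* Let $\mathbf H$ be block diagonal. On a block of size $d'$, use the orthogonal Hartley matrix with entries $(\cos(2\pi ij/d')+\sin(2\pi ij/d'))/\sqrt{d'}$. Each $\mathbf H\mathbf F_\ell$ has at most $s=2bd$ nonzero entries per row and per column, all of magnitude at most $\sqrt{2b/d}$.

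Permute the rows of these $q$ matrices independently and uniformly. Put $j=\lceil4\log N/\log m\rceil\le5\log N/\log m$. Two columns from different frames share at least $j$ coordinates with probability at most
$$(s^2/m)^j\le m^{-j/2}\le N^{-2}.$$
For some choice of permutations this never happens. All such inner products then have magnitude at most $2bj/d\le\mu$. $\square$

### E. Proof of Lemma 5

A nonincreasing nonnegative sequence satisfies $a_i\le\|a\|_1/i$. Such sequences with bounded $\ell_1$ norm therefore form a relatively compact set in $\ell_2$. The $\ell_1$ norm is lower semicontinuous on this set. This gives attainment and, since $\kappa_t$ is nonincreasing in $\mu$, right-continuity.

Suppose that a minimizer had infinite support. We could merge two entries $a_i,a_j$ with $i,j>t$ into a single entry $\sqrt{a_i^2+a_j^2}\le a_t$. After reordering, this gives a feasible sequence with smaller $\ell_1$ norm, a contradiction.

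At a minimizer the last constraint in (12) is an equality. Otherwise, moving a little energy from the last nonzero entry to the first would lower the $\ell_1$ norm. A minimizer for $t+1$ satisfies the constraint for $t$ strictly, so $\kappa_t<\kappa_{t+1}$.

Every feasible sequence satisfies $0<a_t\le\sqrt{\mu/t}$ and
$$\|a\|_1\ge ta_t+(1-\mu)/a_t.$$
Minimizing over $a_t$ gives both lower bounds. For the first upper bound, take $\lceil t/\mu\rceil$ equal entries. For the second, take $a_2=\dots=a_{2t}=\sqrt{(1-\mu)/t}$, and put the remaining energy in $a_1$.

For $t=1$, the sequence $(\mu,\dots,\mu,1-j\mu)$ majorizes every feasible sequence $(a_i^2)$. The formula follows from concavity of the square root. $\square$

### F. Proof of Lemma 6

Index the columns by the simple graphs $X$ on $\{1,\dots,s\}$. Index the rows by the pairs $(i,Y)$, where $Y$ is a graph on $\{1,\dots,s\}\setminus\{i\}$. For each $i$, column $X$ has the entry $(-1)^{d_i(X)}a_i$ in row $(i,X-i)$. Here $X-i$ is obtained by deleting vertex $i$, and $d_i(X)$ counts the neighbors of $i$ that are larger than $i$. All other entries are zero.

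Distinct rows with the same first index have disjoint supports. Consider rows $(i,Y)$ and $(j,Y')$ with $i<j$. Toggling the edge $ij$ pairs up the columns in their common support. It changes the parity of $d_i$ and leaves $d_j$ unchanged, so the paired products cancel. Hence the rows are orthogonal.

Two distinct columns share a row with first index $i$ exactly when every edge on which they differ contains $i$. If this holds for at most one $i$, their absolute inner product is at most $a_1^2$. If it holds for two indices $i<j$, the graphs differ only in the edge $ij$, and no third row is shared. Their inner product is then $a_j^2-a_i^2$, whose magnitude is again at most $a_1^2$. $\square$
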